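# Universal Approximation of Operators with Leray–Schauder Mappings Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In operator learning, a Leray–Schauder mapping serves as an encoder and is followed by a transformer or another neural network. We ask whether the network can be omitted. We prove that in every infinite dimensional Banach space, every continuous operator on a compact set is a uniform limit of compositions of two Leray–Schauder mappings. One mapping does not suffice in Hilbert spaces or in $\ell^p$. It does suffice in $C[0,1]$ and in $L^p[0,1]$ for $p\neq2$, where we find the sharp bound on its radius. Among the separable rearrangement invariant spaces on $[0,1]$, one mapping fails only in $L^2$.

## 1. Introduction

Operator learning seeks to approximate nonlinear maps between Banach spaces by models with finitely many parameters. Since the work of Chen and Chen [2], such models have usually consisted of a finite dimensional encoder, a neural network and a decoder.

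An encoder available in every Banach space is the Leray–Schauder mapping with radius $r>0$ and distinct nodes $z_1,\dots,z_n$:
$$
P(x)=\frac{\sum_i\mu_i(x)z_i}{\sum_i\mu_i(x)},\qquad \mu_i(x)=\max\{r-\|x-z_i\|,0\}. \tag{1}
$$
Zappala [16] proved that these mappings, followed by neural networks, approximate all continuous operators on compact sets. In [17] the nodes are learned, and they need not lie in the compact set. Zappala and Bagherian [18, Theorems 3.9 and 4.2] obtained approximation theorems in which Leray–Schauder mappings are combined with transformers and with Gavurin integrals. Subsequent work on encoder–decoder models treats locally convex spaces [12], approximation of derivatives [5], and stability and size [10].

In these results the target operator is represented by a freely chosen map placed after the encoder. The mapping $P$ is used because $\|P(x)-x\|<r$, that is, as an approximation of the identity. To our knowledge, it has not been asked which other operators the mappings (1) can approximate. There is reason to expect very few. Each node determines both where it is active and what it outputs, and all weights are positive. In Hilbert space, (1) is a mean shift step, so $P(x)-x$ points along a gradient [3].

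Our main result, Theorem 3.4, is that **two Leray–Schauder mappings, with no network, form a universal approximator on every infinite dimensional Banach space**. The only parameters are the nodes and the two radii. We assume neither smoothness of the norm nor an approximation property.

The number two is optimal, and the power of a single mapping depends on the geometry of the norm. One mapping approximates all linear operators on finite dimensional compact sets exactly when no nonzero finite rank perturbation of the identity is a contraction (Theorem 4.2). It is universal on every separable rearrangement invariant space on $[0,1]$ except $L^2$ (Theorem 4.4). In $L^p[0,1]$, mappings of a prescribed radius $r$ approximate every continuous operator within distance $\gamma_pr$ of the identity, where $\gamma_p$ is explicit, sharp, and zero only for $p=2$ (Theorem 5.5). In $C[0,1]$ they approximate every continuous operator within distance $r$ of the identity (Theorem 5.4).

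Several classical ideas enter the proofs. Section 3 uses the theorems of Dvoretzky and Milman [11]. The oscillating sequences in Sections 4 and 5 go back to Opial's example in $L^p$ [13], and the limiting distance functions are types in the sense of Krivine and Maurey [8]. The constant $\gamma_p$ was studied by Cox [4] in a probabilistic setting. The exceptional role of $L^2$ for contractive perturbations of the identity is known from [1, 15].

Section 2 contains the preliminaries, and Section 3 the theorem on two mappings. Sections 4 and 5 treat a single mapping, with free and with prescribed radius. Section 6 lists some open questions.

## 2. Preliminaries

### 2.1. Notation

All Banach spaces are real and nonzero. The letter $K$ denotes a compact subset of $X$, the space $C(K,X)$ carries the uniform norm, and $s_+=\max\{s,0\}$. For $\theta\in X\setminus\{0\}$ we put
$$
J(\theta)=\{f\in X^*:\|f\|=1,\ f(\theta)=\|\theta\|\},
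$$
and call $\theta$ *smooth* if $J(\theta)$ has one element. The formula for the directional derivative of the norm gives
$$
\tau_\theta(x):=\lim_{R\to\infty}\big(\|R\theta\|-\|R\theta-x\|\big)=\min_{f\in J(\theta)}f(x). \tag{2}
$$
The functions under the limit are $1$-Lipschitz in $x$, so the convergence is uniform on compact sets.

We use two further facts from [14]. In a separable Banach space, the smooth points form a dense $G_\delta$ set (Mazur). In the dual of any Banach space, the norm attaining functionals are dense (Bishop–Phelps).

### 2.2. Leray–Schauder mappings

The mapping (1) is defined and continuous on the union of the open balls $B(z_i,r)$. As in [17], the nodes may lie anywhere in $X$. This freedom is necessary, since $P$ takes values in their convex hull.

Let $\mathcal L_r(K)$ be the closure in $C(K,X)$ of the Leray–Schauder mappings of radius $r$ that are defined on all of $K$. Let $\mathcal L(K)$ be the closure of $\bigcup_{r>0}\mathcal L_r(K)$. We say that *one mapping is universal on $X$* if $\mathcal L(K)=C(K,X)$ for every compact $K\subset X$.

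**Lemma 2.1.** *Suppose that the balls $B(z_i,r)$ cover $K$, where the $z_i$ need not be distinct, and let $\lambda_i>0$. Then $\sum_i\lambda_i\mu_iz_i\big/\sum_i\lambda_i\mu_i$ belongs to $\mathcal L_r(K)$.*

*Proof.* The denominator has a positive minimum on $K$, so the quotient depends continuously on the $\lambda_i$ and $z_i$ as an element of $C(K,X)$. We may thus take the $\lambda_i$ rational and, after clearing denominators, integral. Now replace each $z_i$ by $\lambda_i$ nearby points, all distinct. ∎

### 2.3. Mappings of large radius

Let $\mathcal N(K)$ be the closed convex cone in $C(K,X)$ generated by the maps
$$
x\longmapsto (b+\tau_\theta(x))_+\,\theta,\qquad b\in\mathbb R,\ \theta\in X\setminus\{0\}.
$$

**Lemma 2.2.** *We have $\mathcal N(K)\subset\mathcal L(K)$.*

*Proof.* It is enough to treat $g=\sum_jc_j(b_j+\tau_{\theta_j})_+\theta_j$, with $c_j>0$ and $\|\theta_j\|=1$. For large $r$, take the node $0$ with weight $1$ and the nodes $z_j=(r-b_j)\theta_j$ with weights $c_j$. By Lemma 2.1, the map
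$$
x\longmapsto\frac{\sum_jc_j\mu_j(x)(r-b_j)\theta_j}{r-\|x\|+\sum_jc_j\mu_j(x)}
$$
lies in $\mathcal L_r(K)$. By (2), $\mu_j\to(b_j+\tau_{\theta_j})_+$ uniformly on $K$ as $r\to\infty$. Dividing numerator and denominator by $r$ shows that the map tends to $g$. ∎

**Lemma 2.3.** *If $\theta\neq0$ and $f\in J(\theta)$, then $x\mapsto f(x)\theta$ belongs to $\mathcal N(K)$.*

*Proof.* Passing to the closed span of $K\cup\{\theta\}$, we may assume that $X$ is separable. If $\theta$ is smooth, then
$$
f(x)\theta=(\tau_\theta(x))_+\theta+(\tau_{-\theta}(x))_+(-\theta).
$$

In general, let $C$ be the set of $g$ in the unit ball of $X^*$ with $g(\cdot)\theta\in\mathcal N(K)$. Bounded weak\* convergence is uniform on $K$, so the convex set $C$ is weak\* compact.

Given $v\in X$, choose $v_n\to v$ such that $\theta_n=\theta+v_n/n$ is smooth, and write $J(\theta_n)=\{f_n\}$. By the smooth case, any weak\* cluster point $g$ of $(f_n)$ belongs to $C$. The definition of $J$ gives $(f_n-f)(\theta_n-\theta)\ge0$. Hence $f_n(v_n)\geq f(v_n)$, and $g(v)\ge f(v)$. No vector $v$ therefore separates $f$ from $C$, and $f\in C$ by the Hahn–Banach theorem. ∎

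We also need a standard density statement of the kind proved in [2].

**Lemma 2.4.** *Let $\Psi\subset X^*$ be a linear subspace that separates points, and let $D\subset X$ be a dense linear subspace. The finite sums*
$$
\sum_k(b_k+\psi_k(x))_+y_k,\qquad b_k\in\mathbb R,\ \psi_k\in\Psi,\ y_k\in D,
$$
*are dense in $C(K,X)$.*

*Proof.* By partitions of unity, the sums $\sum_iu_i(x)y_i$ with $u_i\in C(K)$ and $y_i\in D$ are dense. By the Stone–Weierstrass theorem, the functions $e^{\psi}$ with $\psi\in\Psi$ span a dense subspace of $C(K)$. On a bounded interval, $e^s$ is a uniform limit of piecewise linear functions, and these are linear combinations of functions $(b+s)_+$. ∎

## 3. Universal approximation for compositions of two mappings

In Lemma 2.4 the functional $\psi_k$ and the vector $y_k$ are independent, whereas in $\mathcal N(K)$ they are tied by $J$. To untie them we add Euclidean coordinates to $X$. The first mapping records the numbers $\psi_k(x)$ in these coordinates, and the second reads them. The next two lemmas show that the added coordinates can be simulated inside $X$.

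We write $|h|$ for the Euclidean norm and use the following results, for which see [11].

* **Dvoretzky's theorem.** If $X$ is infinite dimensional, then for all $M$ and $\eta>0$ there is a linear map $U:\mathbb R^M\to X$ with $|h|\le\|Uh\|\le(1+\eta)|h|$.
* **Milman's theorem.** For all $m$ and $\eta>0$ there is an $M$ such that every $2$-Lipschitz real function on the unit sphere of $\mathbb R^M$ has oscillation at most $\eta$ on the unit sphere of some $m$-dimensional subspace.

By iteration, Milman's theorem holds for any prescribed finite number of functions at once.

**Lemma 3.1.** *Let $X$ be separable and infinite dimensional, and let $m\geq1$. There are linear maps $U_n:\mathbb R^m\to X$ with $\|U_n\|\le2$ such that*
$$
\|(x,h)\|:=\lim_n\|x+U_nh\|
$$
*exists and is a complete norm on $\widetilde X=X\oplus\mathbb R^m$. It has the form $\|(x,h)\|=N(x,|h|)$, where*
$$
N(-x,s)=N(x,s),\qquad \max\{\|x\|,s\}\le N(x,s)\le\|x\|+s. \tag{3}
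$$

*Proof.* Let $(x_j)$ be dense in $X$. The two theorems give linear maps $U_n:\mathbb R^m\to X$ such that $|h|\le\|U_nh\|\le(1+1/n)|h|$, and such that $h\mapsto\|x_j+U_nh\|$ has oscillation at most $1/n$ on the unit sphere for each $j\le n$.

The seminorms $\|x+U_nh\|$ are uniformly Lipschitz on a separable space, so a subsequence converges pointwise to a seminorm. For each $x$, the limit is constant on $|h|=1$ by density, and then on every sphere $|h|=s$ by homogeneity. This defines $N$, with $N(x,0)=\|x\|$ and $N(0,s)=s$.

The four vectors $(\pm x,\pm h)$ have the same seminorm, and both $(x,0)$ and $(0,h)$ are averages of two of them. Together with the triangle inequality this gives (3), which shows that the limit is a complete norm. ∎

We identify $X$ with $X\oplus\{0\}\subset\widetilde X$.

**Lemma 3.2.** *Let $T\in C(K,X)$. Suppose that Leray–Schauder mappings $Q_1,Q_2$ of $\widetilde X$ satisfy $\sup_K\|Q_2Q_1-T\|<\epsilon$. Then there are Leray–Schauder mappings $P_1,P_2$ of $X$ with $\sup_K\|P_2P_1-T\|<\epsilon$.*

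*Proof.* Put $\Phi_n(x,h)=x+U_nh$. These linear maps are the identity on $X$ and have norm at most $3$. Hence $\|\Phi_nw\|\to\|w\|$ uniformly on compact subsets of $\widetilde X$.

Let $Q_i^n$ be given by (1), with the nodes and radius of $Q_i$, but with the seminorm $\|\Phi_n\cdot\|$ in place of the norm. Then $Q_1^n\to Q_1$ uniformly on $K$. For each node $z$ of $Q_2$, it follows that
$$
\|\Phi_n(Q_1^n(x)-z)\|\longrightarrow\|Q_1(x)-z\|
$$
uniformly on $K$. Thus $Q_2^nQ_1^n$ is defined on $K$ for large $n$ and converges uniformly to $Q_2Q_1$.

Let $P_i^n$ have the radius of $Q_i$, and as nodes the images under $\Phi_n$ of the nodes of $Q_i$. These images are distinct for large $n$. By linearity, $P_i^n\Phi_n=\Phi_nQ_i^n$. Therefore
$$
\|P_2^nP_1^n(x)-T(x)\|=\big\|\Phi_n\big(Q_2^nQ_1^n(x)-T(x)\big)\big\|\longrightarrow\|Q_2Q_1(x)-T(x)\|
$$
uniformly on $K$. ∎

We write a functional on $\widetilde X$ as $F=(\phi,\zeta)$, meaning $F(x,h)=\phi(x)+\langle\zeta,h\rangle$.

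**Lemma 3.3.**

(a) *Let $\psi\in X^*$, let $e\in\mathbb R^m$ be a unit vector, and let $\beta>0$. There are $v\in X$ and $\psi'\in X^*$ with $N(v,1)\le1+\beta$ and $\|\psi'-\psi\|\le\beta$, such that a positive multiple of $\psi'$ is the restriction to $X$ of an element of $J(v,e)$.*

(b) *For each $y\in X$ there is a function $\omega_y$, with $\omega_y(s)\to0$ as $s\to\infty$, such that the following holds. If $|h|=s>0$, then every $F\in J(y,h)$ has the form $(\phi,\sigma h/s)$, where*
$$
0\le s(1-\sigma)\le\omega_y(s),\qquad |\phi(v)|\le N(v,1)-\sigma\quad\text{for all }v\in X.
$$

*Proof.* (a) Let $c>0$ be small. By the Bishop–Phelps theorem there is a norm attaining $F=(\phi,\zeta)$ with $\|\phi-c\psi\|\le c^2$ and $|\zeta-e|\le c^2$. Orthogonal transformations of $\mathbb R^m$ act isometrically on $\widetilde X$, so we may arrange that $\zeta=\sigma e$ with $\sigma\ge1/2$.

Suppose that $F$ attains its norm at $(v,h)\neq0$. Replacing $h$ by $|h|e$ preserves the norm and does not decrease $F$, so we may take $h=te$ with $t\ge0$. Since $\|F\|\ge\sigma$, (3) gives
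$$
\sigma N(v,t)\le F(v,te)\le\|\phi\|N(v,t)+\sigma t .
$$
Hence $(1-2\|\phi\|)N(v,t)\le t$. For small $c$ this forces $t>0$, and we rescale so that $t=1$. Then $N(v,1)\le(1-2\|\phi\|)^{-1}$. Take $\psi'=\phi/c$, with $c$ sufficiently small.

(b) Let $F=(\phi,\zeta)\in J(y,h)$. Whenever $|h'|=s$ we have $F(y,h')\le N(y,s)=F(y,h)$. Thus $\zeta=\sigma h/s$ with $\sigma\ge0$, and $\sigma=F(0,h/s)\le1$. The inequalities $F(\pm v,h/s)\le N(v,1)$ give the bound on $\phi(v)$.

The function $a(s)=N(y,s)-s$ is convex and bounded on $[0,\infty)$, so it has a limit at infinity. From
$$
N(y,s/2)\ge F(y,h/2)=N(y,s)-\sigma s/2
$$
we get $s(1-\sigma)\le2\big(a(s/2)-a(s)\big)$. The right side is the required $\omega_y(s)$. ∎

**Theorem 3.4.** *Let $X$ be an infinite dimensional Banach space, let $K\subset X$ be compact, and let $T:K\to X$ be continuous. For every $\epsilon>0$ there are Leray–Schauder mappings $P_1$, defined on $K$, and $P_2$, defined on $P_1(K)$, such that*
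$$
\|T(x)-P_2(P_1(x))\|<\epsilon\qquad\text{for all }x\in K.
$$

*Proof.* We may replace $X$ by a separable infinite dimensional closed subspace containing $K\cup T(K)$. By Lemma 2.4 we may assume that
$$
T(x)=\sum_{k=1}^d(b_k+\psi_k(x))_+y_k .
$$
Form $\widetilde X$ with $m=d+1$, and let $e_0,\dots,e_d$ be an orthonormal basis of $\mathbb R^m$. By Lemma 3.2 it suffices to find the two mappings in $\widetilde X$. The cones $\mathcal N$ below are taken in that space.

Fix $\eta>0$ and let $s>\eta$. Apply Lemma 3.3(a) to $\psi_k$ and $e_k$ with $\beta=s^{-2}$, obtaining $v_k$ and $\psi_k'$. By Lemma 2.3, the map
$$
g_1(x)=\sum_{k=1}^d\psi_k'(x)\,(v_k,e_k)
$$
belongs to $\mathcal N(K)$. Next put
$$
\theta_k^\pm=\Big(y_k,\ \eta e_k\pm\sqrt{s^2-\eta^2}\,e_0\Big),\qquad
g_2(w)=\frac12\sum_{k=1}^d\sum_\pm\Big(b_k+\frac s\eta\,\tau_{\theta_k^\pm}(w)\Big)_+\theta_k^\pm .
$$
Then $g_2\in\mathcal N(g_1(K))$.

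The Euclidean component of $\theta_k^\pm$ has length $s$. In the notation of Lemma 3.3(b), every $F\in J(\theta_k^\pm)$ satisfies
$$
\frac s\eta F(g_1(x))=\sigma\psi_k'(x)+\frac1\eta\sum_{l=1}^d\psi_l'(x)\,s\phi(v_l),
$$
and
$$
s|\phi(v_l)|\le s(s^{-2}+1-\sigma)\le s^{-1}+\omega_{y_k}(s).
$$
Let $s\to\infty$ with $\eta$ fixed. Then $\psi'_l\to\psi_l$ in norm, while $\sigma\to1$ and $s\phi(v_l)\to0$ uniformly in $F$. By (2),
$$
\frac s\eta\,\tau_{\theta_k^\pm}(g_1(x))\longrightarrow\psi_k(x)\qquad\text{uniformly on }K. \tag{4}
$$

The reflection $e_0\mapsto-e_0$ is an isometry of $\widetilde X$ that fixes $g_1(x)$ and exchanges $\theta_k^+$ with $\theta_k^-$. Hence $\tau_{\theta_k^+}(g_1(x))=\tau_{\theta_k^-}(g_1(x))$, and the $e_0$ components in $g_2(g_1(x))$ cancel exactly. By (4),
$$
g_2(g_1(x))\longrightarrow\Big(T(x),\ \eta\sum_{k=1}^d(b_k+\psi_k(x))_+e_k\Big)
$$
uniformly on $K$. Choosing first $\eta$ small and then $s$ large, we obtain $\sup_K\|g_2g_1-T\|<\epsilon$.

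By Lemma 2.2 there is a Leray–Schauder mapping $Q_2$, defined on $g_1(K)$, with $\sup_K\|Q_2g_1-T\|<\epsilon$. It is continuous on an open neighborhood of this compact set. The inequality therefore persists when $g_1$ is replaced by a sufficiently close Leray–Schauder mapping $Q_1$, which Lemma 2.2 also provides. ∎

**Remark 3.5.** The theorem covers operators $T:K\to Y$ between different spaces, provided one of them is infinite dimensional. Apply it in $X\oplus Y$ to $(x,0)\mapsto(0,T(x))$, and take the second coordinate of $P_2P_1(x,0)$. In this sense the networks of [16] and the transformers of [18, Theorem 3.9] can be dispensed with.

**Remark 3.6.** The assumption on the dimension cannot simply be dropped. On $\mathbb R$, log-concavity of $(r-|x|)_+$ gives $\mu_i(x)\mu_j(x')\ge\mu_i(x')\mu_j(x)$ whenever $x<x'$ and $z_i<z_j$. Multiplying by $z_j-z_i$ and summing gives $P(x)\le P(x')$. All compositions of Leray–Schauder mappings on $\mathbb R$ are thus nondecreasing.

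## 4. Universal approximation of operators by a single mapping

We begin with a constraint that holds for all radii and all nodes.

**Lemma 4.1.** *Let $A\ne0$ be a finite rank operator on $X$ with $\|I-A\|\le1$. Fix a Euclidean structure on $E=A(X)$, with unit ball $B$. There is a constant $C$ such that every Leray–Schauder mapping $P$ defined on $\partial B$ satisfies*
$$
\max_{x\in\partial B}\langle AP(x),x\rangle\ge-C .
$$

*Proof.* Let $a$ be the Euclidean operator norm of $A|_E$. Put $c=4|\operatorname{tr}(A|_E)|$ and $C=1+c+2a$. We claim that for all $z\in X$ and $r>0$, the function $u(x)=(r-\|x-z\|)_+$ satisfies
$$
\int_{\partial B}u(x)\big(\langle Az,x\rangle+C\big)\ge0 . \tag{5}
$$
The integral is with respect to surface measure, which is counting measure if $\dim E=1$.

Write $w=Az$. If $|w|\le C$, the integrand is nonnegative. Suppose that $|w|>C$, and define on $E$
$$
V(x)=w-Ax,\qquad g(x)=1+c\,\frac{\langle w,x\rangle}{|w|^2}.
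$$
For $0\le t\le1$ we have $x+tV(x)-z=(I-tA)(x-z)$ and $\|I-tA\|\le1$. Thus $u(x+tV(x))\ge u(x)$, and $\langle\nabla u,V\rangle\ge0$ almost everywhere in $E$. On $B$ we have $0\le g\le2$ and
$$
\operatorname{div}(gV)=c\,\frac{\langle w,w-Ax\rangle}{|w|^2}-g\operatorname{tr}(A|_E)\ge\frac c2-2|\operatorname{tr}(A|_E)|=0 .
$$
The divergence theorem for the Lipschitz field $ugV$ gives $\int_{\partial B}u\,\langle gV,x\rangle\ge0$. Since
$$
|gV-w|\le|g-1|\,|w|+g\,|Ax|\le c+2a<C
$$
on $B$, inequality (5) follows.

Summing (5) over the nodes of $P$, we obtain
$$
\int_{\partial B}\Big(\sum_i\mu_i(x)\Big)\big(\langle AP(x),x\rangle+C\big)\ge0 .
$$
The first factor is positive, so the second is nonnegative somewhere. ∎

**Theorem 4.2.** *For a Banach space $X$, the following are equivalent.*

1. *For every finite dimensional subspace $E\subset X$, every compact $K\subset E$ and every linear $T:E\to X$, we have $T|_K\in\mathcal L(K)$.*
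2. *$\|I-A\|>1$ for every nonzero finite rank operator $A$ on $X$.*

*Proof.* Suppose that condition 2 fails for $A$, and use the notation of Lemma 4.1. Let $L:E\to X$ be a linear right inverse of $A$, and put $T=-(C+1)L$. Then $\langle AT(x),x\rangle=-C-1$ on $\partial B$. The conclusion of the lemma passes to uniform limits, so $T|_{\partial B}\notin\mathcal L(\partial B)$.

Conversely, suppose that condition 1 fails for $E$. By Lemmas 2.2 and 2.3, the convex cone generated by the maps $x\mapsto f(x)\theta$, with $f\in J(\theta)$, is not dense in the space of linear maps $E\to X$. Some nonzero continuous functional is then nonnegative on this cone. It has the form $T\mapsto\operatorname{tr}(ST)$ for a bounded operator $S:X\to E$.

Thus $f(S\theta)\ge0$ whenever $f\in J(\theta)$, and for $t>0$,
$$
\|(I+tS)\theta\|\ge f(\theta+tS\theta)\ge\|\theta\|.
$$
For small $t$, the operator $I+tS$ is invertible and its inverse is a contraction. The nonzero finite rank operator $A=I-(I+tS)^{-1}=tS(I+tS)^{-1}$ violates condition 2. ∎

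**Remark 4.3.** Coordinate projections show that one mapping is not universal on Hilbert spaces, on $c_0$, or on $\ell^p$ for $1\le p\le\infty$. Hence Theorem 3.4 is optimal. The same applies to the Hölder space $C^{k,\alpha}([a,b])$ with the norm $\sum_{j\le k}|u^{(j)}(a)|+[u^{(k)}]_\alpha$, by taking $Au=u(a)\mathbf 1$.

Now let $X$ be a separable rearrangement invariant space on $[0,1]$. We use the following standard properties [9, Section 2.a]. There are continuous inclusions $L^\infty\subset X\subset L^1$, and simple functions are dense in $X$. Every element of $X^*$ is integration against a function in $L^1$. Sign changes and compositions with measure preserving automorphisms are surjective isometries of $X$.

**Theorem 4.4.** *Let $X$ be a separable rearrangement invariant space on $[0,1]$. One mapping is universal on $X$ if and only if the norm of $X$ is not a constant multiple of the $L^2$ norm.*

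*Proof.* Necessity follows from Remark 4.3. Assume that the norm is not a multiple of $\|\cdot\|_2$.

*Step 1. Some smooth $\theta$, with $J(\theta)=\{f\}$, is linearly independent of $f$ as a function.*

Suppose not. Then every smooth point lies in $L^2$, because $f\theta$ is integrable. A linear subspace containing a dense $G_\delta$ set is the whole space, so $X\subset L^2$. The inclusion is continuous by the closed graph theorem.

For a smooth unit vector $\theta$ we have $f=\theta/\|\theta\|_2^2$. Hence $\int\theta x\le\|\theta\|_2^2$ for all unit vectors $x$. By density this holds for all unit vectors $\theta$ and $x$, and therefore
$$
\big|\,\|x\|_2^2-\|\theta\|_2^2\,\big|\le\|x-\theta\|_2^2 .
$$
So $\|\cdot\|_2^2$ has derivative zero along every Lipschitz path in the unit sphere of $X$. It is then constant on that sphere, contrary to the assumption.

*Step 2. For all simple functions $y,\psi$ and all $b\in\mathbb R$, the map $x\mapsto(b+\int\psi x)_+y$ belongs to $\mathcal N(K)$.*

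By Step 1, the set
$$
Z=\Big\{\Big(\int\chi\theta,\int\chi f\Big):\|\chi\|_\infty\le1\Big\}
$$
is a neighborhood of $0$ in $\mathbb R^2$. By Lyapunov's convexity theorem, each of its points is attained by some $\chi$ with values $\pm1$. Since $\mathcal N(K)$ is a cone, we may multiply $b$, $\psi$ and $y$ by a small positive number and assume that $(y,\psi)$ takes its values in $Z$.

Let $D_1,\dots,D_N$ be the level sets of $(y,\psi)$, and choose $\chi_j$ with values $\pm1$ attaining the value on $D_j$. Fix a mixing measure preserving automorphism $\pi$ of $[0,1]$, and put
$$
W_nx=\sum_j\mathbf 1_{D_j}\cdot(\chi_jx)\circ\pi^n,\qquad Wx=\sum_j\mathbf 1_{D_j}\int\chi_jx .
$$
Then $W\theta=y$ and $Wf=\psi$. Each $W_n$ is a surjective isometry of $X$, and $\int(W_nf)(W_nx)=\int fx$. Hence $J(W_n\theta)=\{W_nf\}$, and the maps
$$
x\longmapsto\Big(b+\int(W_nf)\,x\Big)_+W_n\theta \tag{6}
$$
belong to $\mathcal N(K)$.

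By mixing, $\int g\,W_nx\to\int g\,Wx$ whenever one of $g,x$ is bounded and the other is integrable. Since bounded functions are dense in $X$, it follows that $W_n\theta\to y$ weakly in $X$. It also follows that $W_nf\to\psi$ weak\* in $X^*$, hence uniformly on $K$.

The weak limit $y$ lies in the closed convex hull of every tail of $(W_n\theta)$. Suitable convex combinations of the maps (6) therefore converge uniformly on $K$ to $(b+\int\psi x)_+y$. This proves Step 2, and Lemmas 2.4 and 2.2 give the theorem. ∎

For example, one mapping becomes universal on $L^2[0,1]$ when the norm is changed to $\|u\|_2+\eta\|u\|_1$, however small $\eta>0$ is.

## 5. Approximation with a prescribed radius

Every $T\in\mathcal L_r(K)$ satisfies $\|T(x)-x\|\le r$. We now determine, in the classical function spaces, how much of this ball about the identity is attained.

**Definition 5.1.** A vector $y\in X$ is *admissible* if there is a continuous function $q:X\to\mathbb R$, with $q(0)=1<q(x)$ for $x\neq0$, such that for every compact $H\subset X$ and every $\eta>0$,
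$$
y\in\overline{\operatorname{conv}}\Big\{z\in X:\ \sup_{x\in H}\big|\,\|z-x\|-q(x)\big|\le\eta\Big\}.
$$

In words, $y$ is nearly an average of nodes that have almost the same distance function, and this function is minimal only at the origin.

**Lemma 5.2.** *Let $T\in C(K,X)$. If $(T(a)-a)/r$ is admissible for every $a\in K$, then $T\in\mathcal L_r(K)$.*

*Proof.* By scaling, assume $r=1$. Fix $\delta>0$. For $a\in K$, put $y_a=T(a)-a$, and let $q_a$ be the associated function. For $0<t_a<1$, define
$$
u_a(x)=\big(1-t_a\,q_a((x-a)/t_a)\big)_+ .
$$
Then $u_a(a)>0$. On the compact set $\{x\in K:\|T(x)-T(a)\|\ge\delta\}$ we have $q_a(x-a)>1$. We can therefore choose $t_a$ so close to $1$ that $u_a$ vanishes on this set and $(1-t_a)\|y_a\|\le\delta$.

Choose a finite set $G\subset K$ with $\sum_{a\in G}u_a>0$ on $K$. The map
$$
Q(x)=\frac{\sum_{a\in G}u_a(x)(a+t_ay_a)}{\sum_{a\in G}u_a(x)}
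$$
satisfies $\sup_K\|Q-T\|\le2\delta$.

Given $\eta>0$, apply Definition 5.1 to each $y_a$, $a\in G$, with $H=(K-a)/t_a$. Since $0\in H$, we obtain vectors $z_{aj}$ of norm at most $1+\eta$ and weights $\lambda_{aj}>0$ such that
$$
\sum_j\lambda_{aj}=1,\qquad\Big\|\sum_j\lambda_{aj}z_{aj}-y_a\Big\|\le\eta .
$$
Moreover, the function $\mu$ of the node $a+t_az_{aj}$ is within $\eta$ of $u_a$ on $K$.

Form the weighted mapping of Lemma 2.1 with these nodes and weights. As $\eta\to0$, its numerator and denominator converge uniformly on $K$ to those of $Q$. Hence $Q\in\mathcal L_1(K)$, and we let $\delta\to0$. ∎

For $1<p<\infty$, put
$$
\gamma_p=\max_{0<t\le1}\frac{|t-t^{p-1}|}{(t^{p-1}+t^p)^{1/p}\,(1+t^{p-1})^{1-1/p}}, \tag{7}
$$
and set $\gamma_1=\gamma_\infty=1$. The quotient tends to $0$ as $t\to0$, so the maximum exists. It vanishes only for $p=2$. Write $j_p(s)=|s|^{p-1}\operatorname{sgn}s$. The inequality below is the one studied by Cox [4], and we prove it in the form we need.

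**Lemma 5.3.** *Let $1<p<\infty$. If $\xi\in L^p[0,1]$ and $\int j_p(\xi)=0$, then $|\int\xi|\le\gamma_p\|\xi\|_p$. For every $c\in[0,\gamma_p]$ there is a two-valued $\xi$ with $\int j_p(\xi)=0$, $\|\xi\|_p=1$ and $\int\xi=c$.*

*Proof.* Up to a nonzero factor, a two-valued $\xi$ with $\int j_p(\xi)=0$ takes the values $1$ and $-t$, where $0<t\le1$, with probabilities $t^{p-1}/(1+t^{p-1})$ and $1/(1+t^{p-1})$. The ratio $|\int\xi|/\|\xi\|_p$ is then the quotient in (7). This quotient is continuous and vanishes at $t=1$, which proves the second statement.

Every distribution with mean zero is a mixture of distributions with mean zero supported on at most two points [7, Chapter 14]. Apply this to $j_p(\xi)$. The distribution of $\xi$ becomes a mixture of distributions that satisfy the inequality, and the inequality passes to the mixture by concavity of $s\mapsto s^{1/p}$. ∎

A Banach space has the *Daugavet property* if $\|I+A\|=1+\|A\|$ for every rank one operator $A$. Examples are $C[0,1]$, $L^1[0,1]$ and $L^\infty[0,1]$. We use the following consequence [6, Lemma 2.8]. Given a finite dimensional subspace $E$ and $\eta>0$, every slice of the closed unit ball contains a point $z$ with
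$$
\|z-x\|\ge(1-\eta)(1+\|x\|)\qquad\text{for all }x\in E. \tag{8}
$$

**Theorem 5.4.** *If $X$ has the Daugavet property, then for every compact $K\subset X$ and every $r>0$,*
$$
\mathcal L_r(K)=\{T\in C(K,X):\ \|T(x)-x\|\le r\text{ for all }x\in K\}.
$$

*Proof.* Take $q(x)=1+\|x\|$. Every $z$ in the unit ball satisfies $\|z-x\|\le q(x)$. Applying (8) to the span of a fine finite net of $H$, we see that the set in braces in Definition 5.1 meets every slice of the unit ball. By the Hahn–Banach theorem, its closed convex hull contains that ball. Every $y$ with $\|y\|\le1$ is thus admissible, and Lemma 5.2 applies. ∎

**Theorem 5.5.** *Let $X=L^p[0,1]$ with $1\le p\le\infty$, let $r>0$, and let $\kappa\ge0$. The following are equivalent.*

1. *For every compact $K\subset X$, every $T\in C(K,X)$ with $\sup_{x\in K}\|T(x)-x\|\le\kappa r$ belongs to $\mathcal L_r(K)$.*
2. *$\kappa\le\gamma_p$.*

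*Moreover, one mapping is universal on $L^p[0,1]$ if and only if $p\ne2$.*

*Proof.* For $p=1$ and $p=\infty$, the equivalence follows from Theorem 5.4. Let $1<p<\infty$ and, by scaling, $r=1$.

Suppose that $\kappa\le\gamma_p$. By Lemma 5.2, it suffices to show that $cv$ is admissible whenever $\|v\|_p=1$ and $0\le c\le\gamma_p$. Take $\xi$ from the second part of Lemma 5.3, extend it with period $1$, and put $z_n(t)=v(t)\xi(nt)$. Apply the Riemann–Lebesgue lemma to the indicators of the two level sets of $\xi$. It shows that $z_n\to cv$ weakly and that
$$
\|z_n-x\|_p\longrightarrow q(x):=\Big(\int_0^1\!\!\int_0^1|v(t)\xi(s)-x(t)|^p\,ds\,dt\Big)^{1/p}.
$$
These functions of $x$ are $1$-Lipschitz, so the convergence is uniform on compact sets.

For each $t$, the function $\alpha\mapsto\int|v(t)\xi(s)-\alpha|^p\,ds$ is strictly convex, and its derivative at $0$ is $-p\,j_p(v(t))\int j_p(\xi)=0$. Hence $q(x)>q(0)=1$ for $x\ne0$. Since $cv$ lies in the closed convex hull of every tail of $(z_n)$, it is admissible.

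Now suppose that $\kappa>\gamma_p$. Choose $0<\beta<(\kappa-\gamma_p)/2$, and define
$$
K=\{\beta\mathbf 1,-\beta\mathbf 1\},\qquad T(\pm\beta\mathbf 1)=\pm(\beta-\kappa)\mathbf 1 .
$$
Then $\|T(x)-x\|_p=\kappa$ on $K$. Let $P$ be a Leray–Schauder mapping of radius $1$ defined on $K$. Consider a node $z$ whose weights $\mu^\pm=(1-\|z\mp\beta\mathbf 1\|_p)_+$ are not both zero.

Let $m$ minimize the convex function $t\mapsto\|z-t\mathbf 1\|_p$. Then $\int j_p(z-m)=0$ and $\|z-m\|_p<1$, so Lemma 5.3 gives $|\int z-m|\le\gamma_p$. By convexity, $m(\mu^+-\mu^-)\ge0$ when $|m|\ge\beta$. In all cases, therefore,
$$
(\mu^+-\mu^-)\int z\ \ge\ -(\beta+\gamma_p)(\mu^++\mu^-).
$$
Sum over the nodes, and write $\rho^\pm>0$ for the total weights at $\pm\beta\mathbf 1$. We obtain
$$
\rho^+\Big(\beta+\gamma_p+\int P(\beta\mathbf 1)\Big)+\rho^-\Big(\beta+\gamma_p-\int P(-\beta\mathbf 1)\Big)\ge0 .
$$
For at least one choice of sign, $\pm\int P(\pm\beta\mathbf 1)\ge-\beta-\gamma_p$, whereas $\pm\int T(\pm\beta\mathbf 1)=\beta-\kappa$. Thus
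$$
\sup_K\|P-T\|_p\ge\kappa-\gamma_p-2\beta>0
$$
for every $P$, and condition 1 fails.

If $p\ne2$, then $\gamma_p>0$, and every $T\in C(K,X)$ belongs to $\mathcal L_r(K)$ as soon as $r\ge\gamma_p^{-1}\sup_{x\in K}\|T(x)-x\|$. The case $p=2$ is covered by Remark 4.3. ∎

## 6. Further perspectives

On an infinite dimensional Banach space, the least number of Leray–Schauder mappings needed for universality is one or two. Theorem 4.2 gives a necessary condition for it to be one, but we have shown that condition to be sufficient only for linear operators on finite dimensional compact sets. A geometric characterization for all continuous operators remains open. In particular, we have not decided the case of Hölder spaces with the norm $\sum_{j\le k}\|u^{(j)}\|_\infty+[u^{(k)}]_\alpha$.

In finite dimensions one mapping is never universal, by Theorem 4.2 with $A=I$. We do not know whether a bounded number of mappings suffices in dimension at least two.

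Finally, our theorems give no bounds on the number of nodes. Since $\gamma_p\to0$ as $p\to2$, the radius needed by a single mapping becomes unbounded near the Hilbert case. It would be useful to know how the number of nodes behaves in this limit, and how much a second mapping saves.

## References

[1] Y. Benyamini and P.-K. Lin, *An operator on $L^p$ without best compact approximation*, Israel J. Math. 51 (1985), 298–304.

[2] T. Chen and H. Chen, *Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems*, IEEE Trans. Neural Networks 6 (1995), 911–917.

[3] Y. Cheng, *Mean shift, mode seeking, and clustering*, IEEE Trans. Pattern Anal. Mach. Intell. 17 (1995), 790–799.

[4] D. C. Cox, *A sharp inequality for the $p$-center of gravity of a random variable*, Proc. Amer. Math. Soc. 93 (1985), 106–110.

[5] F. de Feo, *Universal approximation of nonlinear operators and their derivatives*, arXiv:2605.15285.

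[6] V. Kadets, R. Shvidkoy, G. Sirotkin and D. Werner, *Banach spaces with the Daugavet property*, Trans. Amer. Math. Soc. 352 (2000), 855–873.

[7] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.

[8] J.-L. Krivine and B. Maurey, *Espaces de Banach stables*, Israel J. Math. 39 (1981), 273–295.

[9] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, 1979.

[10] R. Liu and J. Shen, *Uniform approximation for operator learning on compact sets*, arXiv:2610.11709.

[11] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. 1200, Springer, 1986.

[12] V. L. Oliveira and V. G. Pestov, *On finite-dimensional encoding/decoding theorems for neural operators*, arXiv:2602.00068.

[13] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. 73 (1967), 591–597.

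[14] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

[15] B. Randrianantoanina, *Contractive projections in nonatomic function spaces*, Proc. Amer. Math. Soc. 123 (1995), 1747–1750.

[16] E. Zappala, *Projection methods for operator learning and universal approximation*, arXiv:2406.12264.

[17] E. Zappala, *Leray-Schauder mappings for operator learning*, arXiv:2410.01746.

[18] E. Zappala and M. Bagherian, *Universal approximation of operators with transformers and neural integral operators*, arXiv:2409.00841.
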